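\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eadd}{\epsilon_{\mathrm{add}}}

\title{Limits of Order Control in the Secretary Problem with Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Chosen Order Secretary Problem (COSP) of Karisani et al.\ (2026), the decision-maker receives predicted candidate values and then sets the interview order. They ask whether \emph{consistency}, a competitive ratio tending to $1$ as the prediction error vanishes, must push the worst-case ratio below $1/e$, as it does under random order.

We show that it must when the error is additive, or is the top-candidate error $\epsilon_1$ of Fujii and Yoshida. For these measures no consistent algorithm guarantees $0.34$, even if it chooses the order adaptively. An algorithm that schedules only the top-predicted candidate, and reschedules it at most once, achieves $\max\{0.315,\frac{1-\epsilon_1}{1+\epsilon_1}\}$.

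Our main tool is a conservation law that makes $1/e$-competitive algorithms rigid. If such an algorithm fixes its schedule in advance, then asymptotically each candidate is placed either uniformly at random or last, up to rearranging the first $1/e$ fraction of the interviews. We deduce a constant gap below $1/e$ in two further settings: adaptive orders when the error is measured on the top three predictions, and the original COSP model when arrival times are drawn independently. We do not settle the original model for general schedules.
\end{abstract}

\section{Introduction}

In the secretary problem, candidates are interviewed one at a time, and each must be hired or dismissed on the spot. Under a uniformly random order, Dynkin's rule~\cite{Dyn} hires the best candidate with probability at least $1/e$, and no algorithm guarantees a larger fraction of the best value.

Fujii and Yoshida~\cite{FY} give the decision-maker a predicted value for every candidate. An algorithm should then be \emph{consistent}, meaning nearly optimal under accurate predictions, and \emph{robust}, meaning competitive under arbitrary ones. In this Random Order Secretary Problem (ROSP), consistency has a price. Choo and Ling~\cite{CL} bounded the robustness by $1/3$, and the optimum is now known to lie between $0.306$ and $0.307$~\cite{BCGY,CT}.

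Karisani, Daneshvaramoli, Beyhaghi, Hajiesmaili and Musco~\cite{KDBHM} observed that an employer usually controls the schedule, and introduced the Chosen Order Secretary Problem (COSP). They achieve robustness $0.262$ by giving the top-predicted candidate a fixed arrival time $\beta$. They leave open whether a limitation like that of Choo and Ling holds for COSP, and what a random $\beta$ could achieve. The random-order upper bounds rely on the top-predicted candidate sometimes arriving too early, which order control can prevent. We know of no earlier upper bound below $1/e$ for COSP.

\subsection{Our Contributions}

Our results depend on how error is measured. Let $\epsilon$ be the largest multiplicative error over all candidates, as in~\cite{KDBHM}. Let $\epsilon_k$ be the error of the top $k$ predictions~\cite{FY,CT}, and let $\eadd$ be the largest additive error relative to the best value. Section~\ref{sec:prelim} gives the definitions.

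\paragraph{An upper bound for every order.}
An algorithm that is consistent for $\eadd$ or $\epsilon_1$ has robustness below $0.34$, even if it chooses each interview after seeing the previous ones (Theorem~\ref{thm:upper}). For algorithms that are consistent for $\epsilon$, the same bound holds for the worst-case probability of hiring the best candidate.

\paragraph{The structure of $1/e$-robust algorithms.}
Every $1/e$-robust algorithm has ratio $1/e+o(1)$ on some instances with $\epsilon_1=0$ and $\eadd\to0$. If its schedule is fixed in advance, the limiting arrival time $D$ of any given candidate satisfies
\[
\Pr[D\le t]=qt\qquad\text{for all } t\in[1/e,1),
\]
for some $q\in[0,1]$ (Theorem~\ref{thm:rigid}). This determines exactly which limiting distributions of $\beta$ are compatible with robustness $1/e$.

\paragraph{Two further impossibility results.}
Robustness is bounded away from $1/e$ for every algorithm that is consistent for $\epsilon_3$. The same holds in the original model of~\cite{KDBHM}, even if consistency is demanded only for exact predictions, provided that the arrival times are independent (Theorem~\ref{thm:gap}). This covers every distribution of $\beta$, every independent choice of the other times, and every hiring rule.

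\paragraph{A nearly matching algorithm.}
We achieve ratio $\max\{0.315,\frac{1-\epsilon_1}{1+\epsilon_1}\}$ by controlling only the top-predicted candidate, whose interview may be moved once (Theorem~\ref{thm:alg}). So for $\epsilon_1$ and for $\eadd$, the optimal robustness with an adaptive order lies in $[0.315,0.34]$. Under random order, the optimum for $\epsilon_1$ is $(1+e^{-2})/4\approx0.284$~\cite{CT}.

\subsection{Technical Overview}

\paragraph{A conservation law.}
Suppose an unknown number $h$ of outstanding candidates is hidden among the others. Until the first one appears, the algorithm acts as if $h=0$. Let $T$ be its hiring time when $h=0$, and let $W_h$ be its success probability with $h$ hidden candidates. We show that in the limit every $1/e$-robust algorithm satisfies
\[
\sum_{h\ge1}\Bigl(W_h-\frac1e\Bigr)+\E\,g(T)\le\frac1e,
\]
where $g(t)=\ln(1/t)$ for $t\ge1/e$. Early hiring therefore draws on a fixed budget. A discounted version of this inequality holds at any robustness and pushes the top-predicted candidate late. The risk that this candidate is overestimated pushes it early. The two requirements cross just below $0.34$.

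\paragraph{Rigidity.}
Now let one known candidate stand above a classical hard instance. Until it is interviewed, the algorithm must follow Dynkin's rule. Hiring it with probability $1/e$ then exhausts the budget, wherever it is scheduled. Hence every $W_h$ equals $1/e$. These equalities prescribe all moments of a function that determines the law of $T$, and the structural results follow.

\subsection{Related works}

\paragraph{Secretary problems with predictions.}
Hidden underestimated candidates drive the upper bounds of~\cite{FY,CL,BCGY,CT}. Closest to our work is that of Chen and Tang~\cite{CT}, who solve a ``sentinel'' problem and a ``forced waiting'' problem for a uniform arrival time. Theorem~\ref{thm:upper} plays these two obstacles against each other for an arbitrary adaptive time. Our algorithm borrows the early cutoff for large values from~\cite{BCGY,CT}, and the fixed slot and randomized hiring of the top-predicted candidate from~\cite{KDBHM}. Balkanski, Ma and Maggiori~\cite{BMM} study additive error, and combine consistency with a guaranteed probability of hiring the best candidate.

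\paragraph{Unknown numbers of candidates.}
Priors on the number of candidates go back to Presman and Sonin~\cite{PS}, and the continuous-time $1/e$ rule to Bruss~\cite{Bru}. Gnedin~\cite{Gne} studies the trade-off between success probabilities at different counts. We generate our prior from an auxiliary sample, as in the model of Campbell and Samuels~\cite{CS}.

\paragraph{Order selection.}
Independent arrival times are a main tool for prophet inequalities with order selection~\cite{PT,BC}. Non-uniform orders without predictions are studied in~\cite{KKN}.

\subsection{Outline of the Paper}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:upper} proves the bound of $0.34$, and Section~\ref{sec:rigid} treats robustness $1/e$. Section~\ref{sec:alg} gives the algorithm. A standard reduction to ordinal algorithms is proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

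There are $n$ candidates with unknown values $v_i\ge0$ and known predictions $\hat v_1\ge\dots\ge\hat v_n$. Thus candidate $1$ is the top-predicted one. Let $v^*=\max_i v_i$. Ties are broken by index, and a \emph{record} is a candidate better than all earlier ones.

A COSP algorithm repeatedly calls a new candidate, observes its value, and irrevocably hires or rejects it. It hires at most once. It may be randomized and, unless stated otherwise, adaptive. It has a \emph{fixed schedule} if it draws the whole order before observing any value. It has \emph{independent times} if this order sorts independent times $t_1,\dots,t_n$, whose laws may depend on the predictions in any way.

The ratio on an instance is $\E[\mathrm{ALG}]/v^*$. An algorithm is \emph{$r$-robust} if its ratio is at least $r$ on all instances of all sizes. The error measures are
\[
\epsilon_k=\max\Bigl\{\max_{i\le k}\Bigl|1-\frac{\hat v_i}{v_i}\Bigr|,\ \max_{i>k}\Bigl(1-\frac{\hat v_k}{v_i}\Bigr)^{+}\Bigr\},\qquad
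\epsilon=\epsilon_n,\qquad
\eadd=\max_i\frac{|v_i-\hat v_i|}{v^*}.
\]
An algorithm is \emph{consistent} for a measure if its ratio is at least $1-\varphi(x)$ whenever that error is at most $x$, where $\varphi(x)\to0$ as $x\to0$. We allow $\varphi$ to depend on $n$. It is \emph{perfectly consistent} if its ratio is $1$ whenever $v=\hat v$.

The definitions give $\epsilon_1\le\epsilon_2\le\dots\le\epsilon$ and
\begin{equation}\label{eq:trust}
v_1\ge\frac{\hat v_1}{1+\epsilon_1}\ge\frac{1-\epsilon_1}{1+\epsilon_1}\,v^*.
\end{equation}
Also $\epsilon_1\le\eadd/(1-2\eadd)$ when $\eadd<1/2$. So consistency for $\epsilon_1$ implies consistency for all the other measures.

\paragraph{Classical facts.}
We use the solution of the classical problem~\cite{Dyn,GM}. Among $M$ items in uniform order, the relative ranks are independent, and item $j$ is a record with probability $1/j$. Hiring a record at step $j$ yields the best item with probability $j/M$. After $j$ rejections, the optimal success probability $V_M(j)$ does not depend on the observed ranks. As $M\to\infty$, we have $V_M(j)-F(j/M)\to0$ uniformly in $j$, where
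\[
F(t)=\begin{cases}1/e,&t\le1/e,\\ t\ln(1/t),&t\ge1/e.\end{cases}
\]
The \emph{regret} of a decision is the value of the best action minus the value of the chosen one. By telescoping, a policy's success probability from any state equals the optimal one minus its expected total regret.

Finally, let $h$ candidates have independent uniform times in $[0,1]$. The probability that one of them arrives before $s$ and the first record after $s$ is the best equals
\begin{equation}\label{eq:P}
P_h(s)=\int_s^1\bigl(1-(1-t)^{h-1}\bigr)\frac st\,dt=s\sum_{j=1}^{h-1}\frac{(1-s)^j}{j}.
\end{equation}
Indeed, if the best arrives at $t>s$, it needs a predecessor, and its best predecessor must arrive before $s$.

\section{An Upper Bound for COSP with Prediction}\label{sec:upper}

We describe one family of instances, used in all our impossibility results, and then prove the basic inequality.

\subsection{The Hard Instances}

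Fix $k\le3$ and large numbers $N$ and $L$. Candidates $i=1,\dots,k$ are the \emph{leaders}, with predictions $L^{-i}$. The other $N$ candidates form the \emph{field}, with common prediction $L^{-k-1}$. An \emph{environment} specifies two things.
\begin{itemize}
\item Each leader has a value in $\{0,L^{-1},\dots,L^{-k}\}$, and the nonzero values are distinct.
\item The field is \emph{flat}, with all values as predicted, or \emph{noisy}, with distinct values from the sequence $x_\ell=L^{-k-1-\ell}$, $\ell\ge1$. With a flat field, some leader must be nonzero.
\end{itemize}
An environment is \emph{exact} if every leader has its predicted value. The \emph{empty} environment is the noisy one in which all leaders are zero.

An instance is obtained by turning $h\ge0$ field candidates into \emph{outliers}, with distinct values from the sequence $y_\ell=L^\ell$, $\ell\ge1$. A run with $h=0$ is \emph{quiet}. An algorithm is \emph{ordinal} if, of the values $x_\ell$ and $y_\ell$ it observes, it uses only their relative order and which of them are outliers.

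\begin{lemma}\label{lem:ordinal}
Fix $k$, $N$ and a COSP algorithm. There are an ordinal algorithm, a sequence $L\to\infty$, and for each such $L$ a set of $N$ noise values and a set of $N$ outlier values, with the following property. On instances built from these values, the probability of every sequence of calls and decisions converges to its probability under the ordinal algorithm. If the original algorithm has a fixed schedule, so does the ordinal one, and the laws of the schedules converge.

This remains true for any strictly monotone sequence $x_\ell$, and if the predictions are replaced by any fixed vector.
\end{lemma}

In every instance, the best value is at least $L$ times any other. So an $r$-robust algorithm yields an ordinal algorithm that always hires the best candidate with probability at least $r$.

The quiet run of the exact noisy environment has $\epsilon_k=0$ and $\eadd\le1/L$. Consistency for either measure therefore makes the ordinal algorithm \emph{trusting}: in this run, it hires candidate $1$ with probability one.

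\paragraph{Passing to the limit.}
From now on we take one ordinal algorithm for each $N$, with success probability at least $r-o(1)$ on all our instances as $N\to\infty$. We assign the field values in uniformly random order. By exchangeability, whomever the algorithm calls, its $j$th field interview reveals the $j$th entry of a uniformly shuffled list that is independent of its coins.

\emph{Time} is the number of field interviews so far, divided by $N$. For a given environment, let $T$ be the hiring time in the quiet run, with $T=1$ if nobody is hired. Let $W_h$ be the success probability with $h\ge1$ outliers.

For rational $\xi\in(0,1/e)$, a decision at time $t$ is a \emph{$\xi$-deviation} if it
\begin{itemize}
\item hires a field record with $t\le1/e-\xi$, or
\item rejects a field record with $t\ge1/e+\xi$, or
\item hires anyone other than a field record with $t\le1-\xi$.
\end{itemize}
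Let $s_h(\xi)$ be the probability, with $h$ outliers, of a $\xi$-deviation at or after the first outlier.

We pass to a subsequence of $N$ along which these countably many numbers converge. We also require weak convergence of the joint laws of the finitely many times and event indicators used below. Unless $N$ appears explicitly, our symbols denote the limits. In particular $W_h\ge r$.

\subsection{The Cost of Hiring Early}

For $\zeta>0$, define
\[
w_\zeta(t)=\max\Bigl\{\frac1{\zeta+t},\ \frac{1+\zeta}{e(\zeta+t)^2}\Bigr\}.
\]
For $\zeta\le1/2$, the two terms cross at $t_\zeta=(1+\zeta)/e-\zeta>0$, and integration gives
\begin{equation}\label{eq:intw}
\int_0^b w_\zeta(t)\,dt=\frac{1+\zeta}{e\zeta}+\ln\frac{\zeta+b}{1+\zeta}\qquad(b\ge t_\zeta).
\end{equation}

\begin{lemma}\label{lem:basic}
In every environment and for every $\zeta>0$,
\[
\sum_{h\ge1}(1+\zeta)^{-h}\,W_h\le\E\int_0^T w_\zeta(t)\,dt.
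\]
If $\zeta\le\xi/2$, then $W_h$ may be replaced by $W_h+c_\xi s_h(\xi)$, where $c_\xi>0$ depends only on $\xi$.
\end{lemma}

\begin{proof}
Let $z=\lceil\zeta N\rceil$ and $M=z+N$. Draw $M$ independent uniform scores. The first $z$ are auxiliary, and the others belong to the successive field interviews. A field candidate is an outlier if its score exceeds all auxiliary scores. Outliers, and noise values if the field is noisy, are ranked by score. Given the number of outliers, this is the shuffled instance above.

There are exactly $h$ outliers when the top $h$ scores belong to the field and the next is auxiliary. This has limiting probability $\zeta(1+\zeta)^{-h-1}$.

The first outlier is at step $j$ with probability $\frac{z}{(z+j-1)(z+j)}$. Given this, the first $j-1$ field scores are in uniform relative order. So the algorithm reaches step $j$ with the same probability $\Pr[NT\ge j]$ as in the quiet run.

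From there, the algorithm is a policy for the classical problem on $M$ items, facing a record at step $z+j$. The leaders reveal nothing about the scores, and hiring one is a failure. Hence the probability that there is an outlier and the best one is hired is at most
\[
\sum_{j=1}^N\Pr[NT\ge j]\,\frac{z}{(z+j-1)(z+j)}\,\max\Bigl\{\frac{z+j}{M},\,V_M(z+j)\Bigr\}.
\]
Since $\max\{x,F(x)\}=\max\{x,1/e\}$, this sum tends to $\frac{\zeta}{1+\zeta}\,\E\int_0^Tw_\zeta$. Fatou's lemma on the left side gives the first claim.

For the second claim, subtract the expected regret from the bound. Time $t$ corresponds to the fraction $(\zeta+t)/(1+\zeta)\in[t,t+\xi/2]$ of the classical problem. So for large $N$, every $\xi$-deviation has regret at least $c_\xi=\frac12\min\{\xi/2,\,F(1-\xi/2)\}$.
\end{proof}

\begin{theorem}\label{thm:upper}
Consider any COSP algorithm, possibly adaptive and randomized.
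\begin{enumerate}
\item[(a)] If it is consistent for $\eadd$ or for $\epsilon_1$, it is not $0.34$-robust.
\item[(b)] If it is consistent for $\epsilon$, then on some instance it hires the best candidate with probability less than $0.34$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $k=1$, and suppose that (a) fails. We obtain trusting ordinal algorithms with $r=0.34$. In the exact noisy environment, $T$ is the time at which candidate $1$ is called. Lemma~\ref{lem:basic} with $\zeta=1/4$ gives
\[
r\le\E\,G(T),\qquad\text{where } G(b)=\frac14\int_0^bw_{1/4}(t)\,dt.
\]
The quiet run of the empty environment is identical until candidate $1$ is called. It therefore rejects every field candidate up to time $T$, which is a stopping time for the relative ranks and the coins. Hence
\begin{equation}\label{eq:wait}
r\le\E\,F(T).
\end{equation}
Both $F$ and $G$ are concave, so $r\le\min\{F(b),G(b)\}$ for $b=\E T$. Moreover $F$ is nonincreasing and $G$ is increasing. By~\eqref{eq:intw},
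\[
G(0.521)=\frac5{4e}+\frac14\ln0.6168<0.3391,\qquad F(0.521)<0.3397.
\]
One of these two bounds applies to $b$, contradicting $r=0.34$.

For (b), use the noise values $x_\ell=L^{-2}(1+1/(\ell L))$. The quiet run of the exact noisy environment now has $\epsilon\le1/L$, and every field candidate in it is worth at most $2v_1/L$. So the ordinal algorithm is trusting. The guarantee to be refuted is already a success probability, and the same argument applies.
\end{proof}

For comparison, a uniform $T$ gives $\E F(T)=(1+e^{-2})/4$ and $\E G(T)\approx0.3072$. The first is the random-order optimum for $\epsilon_1$, and the second is within $0.002$ of the random-order optimum for $\epsilon$~\cite{CT}.

\section{The Structure of $1/e$-Robust Algorithms}\label{sec:rigid}

Throughout this section $r=1/e$. Define
\[
g(t)=\begin{cases}1/(et),&t<1/e,\\ \ln(1/t),&t\ge1/e.\end{cases}
\]
Note that $g(t)>1$ exactly when $t<1/e$, and that $(1-g(t))^+=(\ln(et))^+$.

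\subsection{The Conservation Law and Rigidity}

\begin{lemma}\label{lem:cons}
In every environment and for every $\xi$,
\begin{equation}\label{eq:cons}
\sum_{h\ge1}\Bigl(W_h-\frac1e+c_\xi s_h(\xi)\Bigr)+\E\,g(T)\le\frac1e.
\end{equation}
In particular $\E\,g(T)\le1/e$. If $\E\,g(T)=1/e$ and $T\ge1/e$ almost surely, then $\Pr[T>t]=1/(et)$ for all $t\in[1/e,1)$.
\end{lemma}

\begin{proof}
For small $\zeta$ we have $\sum_{h\ge1}(1+\zeta)^{-h}=1/\zeta$ and $\int_0^1w_\zeta=1/(e\zeta)+1/e$. So Lemma~\ref{lem:basic} can be rewritten as
\[
\sum_{h\ge1}(1+\zeta)^{-h}\Bigl(W_h-\frac1e+c_\xi s_h(\xi)\Bigr)+\E\int_T^1w_\zeta(t)\,dt\le\frac1e.
\]
All terms are nonnegative, and $\int_t^1w_\zeta\to g(t)$ as $\zeta\to0$. Fatou's lemma gives~\eqref{eq:cons}.

Now assume the two extra conditions. Then $W_h=1/e$ and $s_h(\xi)=0$ for all $h$ and $\xi$. Fix $h$. In the limit, the outliers have independent uniform times. If the first is at time $t$, the run reaches it with probability $\Pr[T>t]$ for almost every $t$, regardless of the ranks and the other times of the outliers. This probability is $1$ for $t<1/e$.

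Except with probability $O(h\xi)$, no outlier arrives within $\xi$ of $1/e$ or of $1$. In that case a run that reaches the first outlier and has no $\xi$-deviation succeeds exactly when Dynkin's rule, applied to the outliers, does. Letting $\xi\to0$ and using~\eqref{eq:P},
\[
W_h=P_h(1/e)+\int_{1/e}^1(1-t)^{h-1}\Pr[T>t]\,dt
=\frac1e+\int_{1/e}^1(1-t)^{h-1}\Bigl(\Pr[T>t]-\frac1{et}\Bigr)dt.
\]
The last integral vanishes for every $h\ge1$. Since polynomials are dense, $\Pr[T>t]=1/(et)$ almost everywhere on $[1/e,1)$. Right-continuity gives equality everywhere.
\end{proof}

Next, consider a noisy environment whose nonzero leaders form a nonempty set $Z$. Let $S$ be the time at which its quiet run first hires someone or calls a member of $Z$. Until that moment, the run agrees with the quiet run of the empty environment. In the limit, let $K$ be the event that the hire comes first and $S<1$. On $K$ we have $T=S$.

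\begin{lemma}\label{lem:mart}
On $K$ we have $S\ge1/e$ almost surely, and $\E[g(S);K]\ge\E[(1-g(S))^+;K^c]$.
\end{lemma}

\begin{proof}
The quiet run of the empty environment is a classical problem solved with probability $1/e-o(1)$. Its expected regret tends to zero. Therefore
\begin{equation}\label{eq:dynkin}
\text{for each $\xi$, this run has a $\xi$-deviation with probability $o(1)$.}
\end{equation}
Any hire before time $1/e-\xi$ is a deviation, which proves the first claim.

At finite $N$, let $I$ be the set of steps $j$ with $1/e+\xi\le j/N\le1-\xi$. Let $R$ be the first step in $I$ with a record, or $\infty$ if there is none. The event $j\le\min\{R,NS\}$ is determined before the $j$th relative rank is revealed. Hence
\[
\Pr[R\le NS]=\E\sum_{j\in I,\ j\le\min\{R,NS\}}\frac1j.
\]
Without a deviation, $R\le NS$ implies that the run hires at step $R$, before calling $Z$. In particular $\min\{R,NS\}=NS$. Letting $N\to\infty$ and then $\xi\to0$ gives
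\[
\Pr[K]\ge\E(\ln(eS))^+=\E(1-g(S))^+.
\]
Subtracting $\E[1-g(S);K]$ from both sides proves the lemma.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $d$ be the only nonzero leader in a noisy environment. In the limit, the quiet run has the following properties.
\begin{enumerate}
\item[(i)] It hires $d$ with probability exactly $1/e$.
\item[(ii)] If it calls $d$, then almost surely it hires $d$ if and only if the time exceeds $1/e$.
\item[(iii)] It calls $d$ by time $1/e$ with probability at most $1/e$.
\item[(iv)] Suppose the schedule is fixed, and let $D$ be the scheduled time of $d$. Then for some $q\in[0,1]$, we have $\Pr[D\le t]=qt$ for all $t\in[1/e,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H$ be the event that $d$ is hired. Then $H\subseteq K^c$, and $T=S$ on $H$. Put $B=K^c\setminus H$. By Lemma~\ref{lem:mart},
\begin{align*}
\E\,g(T)&\ge\E\bigl[(1-g(S))^++g(T);\,K^c\bigr]\\
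&=\Pr[H]+\E\bigl[(g(S)-1)^+;H\bigr]+\E\bigl[(1-g(S))^++g(T);B\bigr].
\end{align*}
Since $d$ is the best candidate, $\Pr[H]\ge1/e$. Lemma~\ref{lem:cons} gives $\E\,g(T)\le1/e$. So both quantities equal $1/e$, which is (i), and the last two expectations vanish.

Thus $S\ge1/e$ on $H$, while $S\le1/e$ and $T=1$ on $B$. Together with Lemma~\ref{lem:mart}, this gives $T\ge1/e$ almost surely. The equality case of Lemma~\ref{lem:cons} now yields $\Pr[T>t]=1/(et)$ on $[1/e,1)$. In particular, $T>1/e$ almost surely and $\Pr[T=1]=1/e$. The first fact gives $S>1/e$ on $H$, which completes (ii). The second gives $\Pr[B]\le1/e$, which is (iii).

For (iv), let $t\in(1/e,1)$ be a continuity point of the law of $D$. If $D\le1/e$, then $B$ occurs and $T=1$. If $1/e<D\le t$, then $T\le t$ by (ii). If $D>t$, the run agrees with that of the empty environment through time $t$. By~\eqref{eq:dynkin}, it then survives exactly when there is no record in $(1/e,t]$. This has probability $1/(et)$, independently of the schedule. Hence
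\[
\frac1{et}=\Pr[D\le1/e]+\frac{\Pr[D>t]}{et}.
\]
This is (iv) with $q=e\Pr[D\le1/e]$, and right-continuity covers the remaining $t$.
\end{proof}

\begin{theorem}\label{thm:rigid}
Consider any $1/e$-robust COSP algorithm.
\begin{enumerate}
\item[(a)] For every $\eta>0$, its ratio is at most $1/e+\eta$ on some instance with $\epsilon_1=0$ and $\eadd\le\eta$.
\item[(b)] Suppose it has a fixed schedule. Take any sequence of prediction vectors with $n\to\infty$, and one candidate in each. Let $D$ be any subsequential limit in law of that candidate's position divided by $n$. Then for some $q\in[0,1]$, we have $\Pr[D\le t]=qt$ for all $t\in[1/e,1)$.
\end{enumerate}
Conversely, every law on $[0,1]$ of the form in (b) arises from some $1/e$-robust algorithm with a fixed schedule.
\end{theorem}

\begin{proof}
Take $k=1$. For (a), apply Lemma~\ref{lem:rigid}(i) to the exact noisy environment. For large $N$ and $L$, some arrangement of the field makes the algorithm hire candidate $1$ with probability at most $1/e+\eta/2$. Everyone else is worth at most $v_1/L$.

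For (b), apply Lemma~\ref{lem:ordinal} with the given predictions held fixed and the given candidate as the leader. Lemma~\ref{lem:rigid}(iv) uses only robustness, so it applies.

For the converse, give all candidates independent uniform times, move the given candidate to the end with probability $1-q$, and use Dynkin's rule. When it is last, it does not affect the others, and it is reached with probability $1/e$. Changing its time within $[0,1/e]$, where everyone is rejected, changes no decision.
\end{proof}

\subsection{Consequences for Consistent Algorithms}

\begin{theorem}\label{thm:gap}
There is an absolute constant $\eta>0$ such that no algorithm of either of the following kinds is $(1/e-\eta)$-robust:
\begin{enumerate}
\item[(a)] a COSP algorithm, possibly adaptive, that is consistent for $\epsilon_3$;
\item[(b)] a perfectly consistent COSP algorithm with independent times.
\end{enumerate}
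\end{theorem}

\begin{proof}
Otherwise there are algorithms of one kind whose robustness tends to $1/e$. Using the $N$th of them with a field of size $N$ puts us in the setting of this section.

\paragraph{Part (a).}
Take $k=3$. The ordinal algorithms are trusting, so with a noisy field they hire nobody in the quiet run before calling a leader. Let $J$ be the first leader called, and let $U$ be the time of that call. The law of $(J,U)$ is the same in all noisy environments. As in~\eqref{eq:wait}, the empty environment gives $1/e\le\E F(U)$. Hence $U\le1/e$ almost surely.

Apply Lemma~\ref{lem:rigid} to the environment in which only leader $d$ is nonzero and has its predicted value. For $d=2,3$, property (iii) gives $\Pr[J=d]\le1/e$. For $d=1$, the event $J=1$ produces the same observations as the exact environment, so candidate $1$ is hired at time $U\le1/e$. Property (ii) then forces $\Pr[J=1]=0$. Summing over $d$ gives $1\le2/e$, a contradiction.

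\paragraph{Part (b).}
Take $k=2$, and let $D_1,D_2$ be the scheduled times of the leaders, measured by field interviews. Given $t_i$, the variable $D_i$ is an average of $N$ independent indicators. So it is within $1/(2\sqrt N)$ of a function of $t_i$ in root mean square, uniformly in $L$. Hence $D_1$ and $D_2$ are independent in the limit. Let $q_1,q_2$ be their parameters from Lemma~\ref{lem:rigid}(iv).

\emph{Step 1: $(1-q_1)(1-q_2)=0$.}
Consider the two noisy environments in which both leaders are nonzero. In either one, let $d$ be the better leader, $d'$ the other, and $H$ the event that the quiet run hires $d$. Lemmas~\ref{lem:cons} and~\ref{lem:mart} give
\begin{equation}\label{eq:pair}
0\ge\E\,g(T)-\Pr[H]\ge\E\bigl[(1-g(S))^++g(T)-\mathbf 1_H;\,K^c\bigr].
\end{equation}
The first leader called is treated as if it were the only nonzero one. By Lemma~\ref{lem:rigid}(ii), it is hired exactly when $S>1/e$.

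On the event $A=K^c\cap\{S>1/e\}$ we thus have $T=S$, and the integrand in~\eqref{eq:pair} equals $1-\mathbf 1_H$. Here $H$ requires $d$ to be called first. The runs of the two environments agree until that call, so their two contributions from $A$ sum to at least $\Pr[A]$.

On $K^c\cap\{S\le1/e\}$, the integrand is at least $-(1-g(D_d))^+$, because $T=D_d$ on $H$. This bound is zero unless $D_d>1/e$, in which case $D_{d'}\le1/e$. Adding the two copies of~\eqref{eq:pair} and using independence,
\[
\Pr[A]\le\sum_{d=1,2}\Pr[D_{d'}\le1/e]\;\E(1-g(D_d))^+
=\frac{q_2}{e}\Bigl(1-q_1+\frac{q_1}e\Bigr)+\frac{q_1}{e}\Bigl(1-q_2+\frac{q_2}e\Bigr).
\]
Put $D=\min\{D_1,D_2\}$. By~\eqref{eq:dynkin}, the event $A$ occurs whenever $D>1/e$ and the field has no record between times $1/e$ and $D$. Hence
\[
\Pr[A]\ge\E\Bigl[\frac1{eD};\,D>\frac1e\Bigr]
=\frac{1-q_1q_2}{e}+q_1q_2\int_{1/e}^1\frac{2(1-t)}{et}\,dt
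=\frac{1-q_1q_2}{e}+\frac{2q_1q_2}{e^2}.
\]
This lower bound minus the upper bound equals $(1-q_1)(1-q_2)/e$, which must therefore be zero.

\emph{Step 2: using consistency.}
In the quiet run of the exact flat environment all predictions are correct, so $T=D_1$. Lemma~\ref{lem:cons} gives
\[
\frac1e\ge\E\,g(D_1)\ge q_1\Bigl(\frac1e+\int_{1/e}^1\ln\frac1t\,dt\Bigr)=q_1\Bigl(1-\frac1e\Bigr).
\]
Thus $q_1\le1/(e-1)$, and $q_2=1$ by Step 1.

Now set $v_1=0$ and keep all other values as predicted. Candidate $2$ is the best, but perfect consistency forces its rejection if it precedes candidate $1$. Since $D_2<1$ almost surely,
\[
\frac1e\le\Pr[D_1\le D_2]\le q_1\Bigl(\frac1e+\frac{(1-1/e)^2}{2}\Bigr)\le\frac{1+e^{-2}}{2(e-1)}<0.331,
\]
a contradiction.
\end{proof}

\section{A Nearly Matching Algorithm}\label{sec:alg}

We now show that Theorem~\ref{thm:upper}(a) is tight to within $0.025$.

\subsection{Algorithm Intuition}

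The proof of Theorem~\ref{thm:upper} suggests interviewing candidate $1$ shortly after the midpoint, and accepting unexpectedly large values from a much earlier time $\tau$. The remaining difficulty is that candidate $1$ may itself be one of several large values. When a large value appears before $\tau$, we therefore reschedule candidate $1$ at random.

For a threshold $\theta$, call candidate $i$ \emph{high} if $v_i>\hat v_1/(1-\theta)$. Call candidate $1$ \emph{low} if $v_1<\hat v_1/(1+\theta)$.

\begin{algorithm}[ht]
\caption{COSP with one rescheduling}\label{alg}
\begin{enumerate}
\item Schedule candidate $1$ at time $\beta$, and all others at independent uniform times in $[0,1]$. Reject everyone before time $\tau$. After $\tau$, hire any candidate $i\ne1$ that is a high record.
\item If a high candidate arrives before $\tau$, choose one of three options:
\begin{enumerate}
\item with probability $\delta$, call candidate $1$ at time $\tau$ and hire it if it is a record;
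\item with probability $\rho$, call candidate $1$ at time $\tau$ and reject it;
\item with probability $\kappa=1-\delta-\rho$, call candidate $1$ last and hire it if it is a record.
\end{enumerate}
\item Otherwise candidate $1$ keeps time $\beta$. If it is not low, hire it. If it is a low record, hire it with probability $\gamma$. If it is rejected, hire the first later record.
\end{enumerate}
\end{algorithm}

\subsection{Competitive Ratio Guarantee}

\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg} with $\tau=0.225$, $\beta=0.54$, $\gamma=\rho=0.315$, $\delta=0.285$, $\kappa=0.4$ and $\theta=0.685/1.315$ has ratio at least
\[
\max\Bigl\{0.315,\ \frac{1-\epsilon_1}{1+\epsilon_1}\Bigr\}
\]
on every instance. The same bound holds with $\epsilon$ in place of $\epsilon_1$.
\end{theorem}

\begin{proof}
Let $m$ be the number of high candidates other than candidate $1$. Put $u=1-\tau$, $y=1-\beta$, $Q_m=P_m(\tau)$ and $E_m=(u^m-y^m)/m$. Here $E_m$ is the probability that the first of these $m$ candidates is the best of them and arrives in $(\tau,\beta)$.

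\paragraph{Case 0: nobody is high and candidate $1$ is not low.}
This is exactly the case $\epsilon_1\le\theta$. The algorithm hires candidate $1$, and the claim follows from~\eqref{eq:trust} and $\frac{1-\theta}{1+\theta}=0.315$. In all other cases $\epsilon_1>\theta$, so it suffices to hire the best candidate with probability $0.315$.

\paragraph{Case 1: nobody is high and candidate $1$ is low.}
If candidate $1$ is the best, it is hired with probability $\gamma$. Otherwise let $h\ge1$ candidates be better. If one of them arrives before $\beta$, candidate $1$ is not a record. If none does, it is rejected with probability $1-\gamma$, and the first of the $h$ is then hired. The success probability is
\[
P_h(\beta)+(1-\gamma)\,y^h/h.
\]
For $h=1,2,3$ this is at least $0.3151$, $0.3208$ and $0.3277$. For $h\ge4$ it exceeds $P_4(\beta)>0.323$.

\paragraph{Case 2: $m\ge1$ and candidate $1$ is not high.}
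Candidate $1$ cannot be a record after a high arrival. So we succeed with probability at least $C_2(m)=Q_m+E_m$.

\paragraph{Case 3: candidate $1$ is high and is the best.}
If $m=0$, it is hired. Otherwise it is hired in three disjoint events: option (a) is chosen; option (c) is chosen and the second-best candidate arrived before $\tau$; or no high candidate arrives before $\beta$. This gives
\[
C_3(m)=\delta(1-u^m)+\kappa\tau+y^m.
\]

\paragraph{Case 4: candidate $1$ is high and $h$ candidates are better, with $1\le h\le m$.}
Runs with no high arrival before $\tau$ contribute $E_m$. Option (c) contributes $\kappa Q_m$. Options (a) and (b) contribute $(\delta+\rho)Q_h$ from runs in which one of the top $h$ arrives before $\tau$. With probability $u^h-u^m$, some high candidate arrives before $\tau$ but none of the top $h$ does. Option (b) then succeeds with probability $1/h$. The total is
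\[
C_4(m,h)=E_m+\kappa Q_m+\phi_h-\frac{\rho u^m}{h},\qquad\text{where }\phi_h=0.6\,Q_h+\frac{\rho u^h}{h}.
\]
We have
\[
\phi_{h+1}-\phi_h=u^h\Bigl(\frac{0.244125}{h+1}-\frac{0.18}{h}\Bigr),
\]
which is positive exactly when $h\ge3$. So $\phi_h\ge\phi_3>0.194$, and for all $h\ge2$,
\[
C_4(m,h)\ge C_4'(m):=E_m+0.4\,Q_m+0.194-0.1575\,u^m.
\]

\paragraph{Completing the proof.}
For $m\le6$, the values, rounded down, are as follows.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
$m$&1&2&3&4&5&6\\
\midrule
$Q_m$&0&.1743&.2419&.2768&.2971&.3097\\
$E_m$&.3150&.1945&.1227&.0789&.0517&.0345\\
\midrule
$C_2(m)$&.3150&.3688&.3646&.3558&.3489&.3442\\
$C_3(m)$&.6141&.4154&.3396&.3169&.3159&.3227\\
$C_4(m,1)$&.3150&.3191&.3169&.3202&.3267&.3342\\
$C_4'(m)$&--&.3636&.3401&.3269&.3206&.3182\\
\bottomrule
\end{tabular}
\end{center}
For $m\ge7$ we have $Q_m\ge Q_7>0.3178$ and $u^m<0.168$. Hence $C_2(m)>0.317$, $C_3(m)>0.327$ and $C_4(m,1)>0.318$. Finally,~\eqref{eq:P} gives $Q_m\ge\tau\ln(1/\tau)-u^m/m$, so
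\[
C_4'(m)\ge0.194+0.4\,\tau\ln\frac1\tau-u^m\Bigl(0.1575-\frac{0.6}m\Bigr)-\frac{y^m}m.
\]
Both subtracted terms decrease for $m\ge7$. The right side is thus at least $0.194+0.1342-0.0121-0.0007>0.315$. The statement for $\epsilon$ follows from $\epsilon_1\le\epsilon$.
\end{proof}

\section{Concluding Remarks}

Under additive or top-candidate error, control of the order does not remove the price of consistency: the optimal robustness with an adaptive order lies between $0.315$ and $0.34$. We have not determined its exact value, and the constant in Theorem~\ref{thm:gap} is not explicit.

For expected value together with the all-candidates error $\epsilon$, our impossibility result covers only independent times. The arguments of Theorems~\ref{thm:upper}(a) and~\ref{thm:gap}(a) do not apply there, because a field with widely separated values reveals an error at its first interview. Theorem~\ref{thm:rigid}(b) does apply. Any fixed schedule that attains $1/e$ with perfect consistency must therefore have the limiting marginals described there, and cannot be generated by independent times.

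\begin{thebibliography}{99}
\bibitem{BCGY} E.~Balkanski, J.~Chatzitheodorou, V.~Gkatzelis, and D.~Yang. A unifying LP framework for secretaries with predictions. arXiv:2612.13514, 2026.
\bibitem{BMM} E.~Balkanski, W.~Ma, and A.~Maggiori. Fair secretaries with unfair predictions. In \emph{NeurIPS}, 2024.
\bibitem{Bru} F.~T. Bruss. A unified approach to a class of best choice problems with an unknown number of options. \emph{Annals of Probability}, 12, 1984.
\bibitem{BC} A.~Bubna and A.~Chiplunkar. Prophet inequality: Order selection beats random order. In \emph{EC}, 2023.
\bibitem{CS} G.~Campbell and S.~M. Samuels. Choosing the best of the current crop. \emph{Advances in Applied Probability}, 13, 1981.
\bibitem{CT} Z.~Chen and Z.~G. Tang. Secretary with predictions: Optimal robustness under perfect consistency. arXiv:2612.14669, 2026.
\bibitem{CL} D.~Choo and C.~K. Ling. A short note about the learning-augmented secretary problem. arXiv:2410.06583, 2024.
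\bibitem{Dyn} E.~B. Dynkin. The optimum choice of the instant for stopping a Markov process. \emph{Soviet Mathematics}, 4:627--629, 1963.
\bibitem{FY} K.~Fujii and Y.~Yoshida. The secretary problem with predictions. \emph{Mathematics of Operations Research}, 49(2):1241--1262, 2024.
\bibitem{GM} J.~P. Gilbert and F.~Mosteller. Recognizing the maximum of a sequence. \emph{Journal of the American Statistical Association}, 61, 1966.
\bibitem{Gne} A.~Gnedin. The best choice problem with random arrivals: How to beat the $1/e$-strategy. \emph{Stochastic Processes and their Applications}, 145, 2022.
\bibitem{KDBHM} H.~Karisani, M.~Daneshvaramoli, H.~Beyhaghi, M.~Hajiesmaili, and C.~Musco. The secretary problem with predictions and a chosen order. arXiv:2601.07482, 2026.
\bibitem{KKN} T.~Kesselheim, R.~Kleinberg, and R.~Niazadeh. Secretary problems with non-uniform arrival order. In \emph{STOC}, 2015.
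\bibitem{MSM} S.~Moran, M.~Snir, and U.~Manber. Applications of Ramsey's theorem to decision tree complexity. \emph{Journal of the ACM}, 32, 1985.
\bibitem{PT} B.~Peng and Z.~G. Tang. Order selection prophet inequality: From threshold optimization to arrival time design. In \emph{FOCS}, 2022.
\bibitem{PS} E.~L. Presman and I.~M. Sonin. The best choice problem for a random number of objects. \emph{Theory of Probability and its Applications}, 17, 1972.
\end{thebibliography}

\appendix
\section{Appendix}

The following is the Ramsey argument of Moran, Snir and Manber~\cite{MSM}, adapted to two sequences of values and an adaptive order.

\begin{proof}[Proof of Lemma~\ref{lem:ordinal}]
A \emph{history} lists the candidates interviewed so far, with their values. For a fixed schedule, it also records the drawn order. An \emph{action} is to hire the current candidate, to call a specified new one, or to finish when none remains. Let $p(\mathcal H,\alpha)$ be the probability that the algorithm produces history $\mathcal H$ and then takes action $\alpha$, when the values are as listed in $\mathcal H$.

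These numbers satisfy linear flow equations: $\sum_\alpha p(\mathcal H,\alpha)$ equals the probability of the preceding history followed by the last call in $\mathcal H$, and the initial probabilities sum to one. Conversely, any nonnegative solution defines an algorithm through its conditional probabilities.

The \emph{type} of a history replaces each noise or outlier value by its kind and its rank among the observed values of that kind. Any other value is recorded as zero or by its exponent of $L$. For fixed $k$ and $N$, there are finitely many types.

Fix $L$. Given indices $\ell_1<\dots<\ell_{2N}$, instantiate each type having $a$ noise values and $b$ outliers with the values $x_{\ell_1},\dots,x_{\ell_a}$ and $y_{\ell_{N+1}},\dots,y_{\ell_{N+b}}$. Color the index set by the list of all resulting numbers $p(\mathcal H,\alpha)$, rounded down to multiples of $1/L$. There are finitely many colors, so Ramsey's theorem gives an infinite homogeneous set $m_1<m_2<\cdots$.

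Use only the noise indices $m_1,\dots,m_N$ and the outlier indices $m_{2N+1},\dots,m_{3N}$. Every history on these values is the instantiation of its type by some $2N$-subset of the homogeneous set. To see this, pad its noise indices from $m_{N+1},\dots,m_{2N}$, and its outlier indices from $m_{3N+1},\dots,m_{4N}$. Hence the numbers $p(\mathcal H,\alpha)$ for two histories of the same type differ by at most $1/L$.

Let $L\to\infty$ along a subsequence on which these finitely many numbers converge. The limits depend only on types and satisfy the flow equations, so they define the required ordinal algorithm. If the schedule is fixed, it is part of every history and is followed with probability one, and this persists in the limit. The argument used neither the predictions nor any property of $x_\ell$ beyond strict monotonicity.
\end{proof}

\end{document}
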